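# The Price of Clustering: A Phase Transition for Causal Effect Identification in Cluster DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster DAG (C-DAG) fails to identify an effect as soon as one compatible diagram fails. This does not say how much is lost on a typical diagram. We determine the loss for any acyclic C-DAG whose clusters have a common large size $n$ and whose variable-level edges are independent and sparse.

As the edge densities are scaled, every effect between clusters has a sharp threshold, possibly infinite, given by a finite system of fixed-point inequalities. Below it, the diagram identifies the effect with probability bounded away from zero. Above it, with high probability, the effect remains non-identifiable until $\Omega(n)$ bidirected edges are removed. If every permitted edge between clusters, and every bidirected edge within a cluster, has probability at least $2/n$, then with high probability the C-DAG and the diagram identify the same cluster effects.

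Below the threshold, a C-DAG whose size does not depend on $n$ identifies the effect once $\varepsilon n$ bidirected edges are removed. This dichotomy also holds for nonrandom directed edges with convergent local statistics and a bounded mean squared number of ancestors. When the relevant c-components are subcritical, we compute the limiting probability of identification and show that no removal is needed: whenever the diagram identifies the effect, so does a C-DAG whose size is bounded in probability.

## 1 Introduction

Deciding whether $P(y\mid do(x))$ can be computed from observational data requires causal assumptions. Given a causal diagram, the ID algorithm settles the question (Tian and Pearl 2002; Shpitser and Pearl 2006; Huang and Valtorta 2006). With thousands of variables, such a diagram is rarely available. Anand et al. (2023) therefore proposed C-DAGs, which record only the relations between groups of variables, and proved that ID is sound and complete for them.

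Their completeness theorem concerns the worst case. When ID fails on a C-DAG, it fails on some compatible diagram, and the diagram constructed in the proof is dense. An analyst facing such a failure needs to know two further things. Would the true, presumably sparse, diagram have identified the effect? If so, would a modest refinement of the clusters suffice? Anand et al. approach the first question by simulation. For one C-DAG with a ten-variable cluster, about 86% of their sampled diagrams failed.

We answer both questions for large random diagrams. Our contributions are as follows.

1. For random confounding on any *tame* sequence of DAGs (Definition 1), we prove a dichotomy. Below a threshold, a bounded refinement of the C-DAG identifies the effect after $\varepsilon n$ bidirected edges are removed. Above it, even the full diagram needs $\Omega(n)$ removals *(Theorem 1)*.
2. When the directed edges are also independent, the same fixed-point condition gives the threshold for exact identifiability with nonvanishing probability *(Theorem 2)*.
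3. Worst-case completeness becomes typical-case completeness at edge probability $2/n$, for every C-DAG, provided that confounding inside clusters also has this probability *(Theorem 3)*.
4. When the relevant c-components are subcritical, we find the limiting probability of identification *(Theorem 4)* and show that boundedly many clusters lose nothing *(Theorem 5)*.

### Related work

Tikka, Helske and Karvanen (2023), Nykänen et al. (2026) and Tabell et al. (2026) study clustering operations that preserve identifiability in a given diagram. Ferreira and Assaad (2025) and Yvernes et al. (2025) extend the causal calculus to cyclic cluster graphs, with completeness again understood in the worst case. Akbari, Etesami and Kiyavash (2022) introduced the hedge hull, and Akbari et al. (2023) showed that finding a cheapest set of edges whose removal restores identifiability is NP-hard. Identification in random graphs has been explored by simulation, for example by Tramontano et al. (2024) in linear non-Gaussian models. We know of no earlier threshold theorem for nonparametric identification.

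We use the theory of inhomogeneous random graphs of Bollobás, Janson and Riordan (2007, 2010) and the standard device of sprinkling. Our fixed-point system has the form that Buldyrev et al. (2010) derived heuristically for cascades in interdependent networks. Its role resembles that of the branching process in the analysis of $k$-cores (Riordan 2008). Theorem 5 is in the spirit of the restricted dualities of Nešetřil and Ossona de Mendez (2008), although the structures to be avoided here have unbounded size.

## 2 Preliminaries

**Notation.** A diagram $G$ is an acyclic directed mixed graph on a set $V$. The sets $An(v)$ and $De(v)$ of ancestors and descendants include $v$. The ends of a bidirected edge are *spouses*. A *district*, or c-component, is a component under bidirected edges. "With high probability" (whp) means with probability tending to one, and $O_P(1)$ means bounded in probability.

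**C-DAGs.** A partition of $V$ induces a graph on its parts, with an edge of a given kind between two parts whenever $G$ has one. The partition is *admissible*, and this graph is a C-DAG, if there is no directed cycle. Throughout, $H$ is a fixed C-DAG with clusters $C_1,\dots,C_k$. The query is $P(y\mid do(x))$ for disjoint unions of clusters $X$ and $Y$. A *refinement* is an admissible partition that subdivides these clusters.

**Identification.** Let $D$ be the set of vertices with a directed path to $Y$ that avoids $X$, so $Y\subseteq D$ and $X\cap D=\emptyset$. The *hull* $\langle S\rangle$ is the largest $F\supseteq S$ in which every vertex has both a directed and a bidirected path to $S$ inside $F$. ID computes it by alternately discarding the vertices that lack one kind of path.

**Fact 1** (Tian and Pearl 2002; Shpitser and Pearl 2006; Huang and Valtorta 2006). *The effect is identifiable in $G$ if and only if $\langle S\rangle=S$ for every district $S$ of $G[D]$.* The same criterion applies to C-DAGs (Anand et al. 2023, Theorem 6).

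If $S$ is such a district and $\langle S\rangle\ne S$, the hull contains a vertex outside $D$, whose directed path to $S$ must meet $X$. Hulls grow with $S$. Hence the effect is non-identifiable exactly when

$$\langle S\rangle\cap X\neq\emptyset\quad\text{for some bidirected-connected }S\subseteq D. \tag{1}$$

The *deficit* $\operatorname{def}(G)$ is the least number of bidirected edges whose removal makes the effect identifiable. If each such edge stands for its own latent cause, this is the number of confounders one would have to measure. By (1), adding edges never lowers the deficit.

**Fact 2** (Bollobás, Janson and Riordan 2007, 2010). *Take finitely many classes of $\mu_i n+o(n)$ vertices, with $\mu_i>0$, and join pairs independently with probabilities $b_{ij}/n$.*

1. *The frequencies of labelled neighbourhoods of fixed radius converge to those of the branching process with Poisson$(b_{ij}\mu_j)$ offspring.*
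2. *Let $b$ be irreducible, let $\rho$ be the spectral radius of $(b_{ij}\mu_j)$, and let $\sigma$ be the largest solution of $\sigma_i=\mu_i(1-e^{-(b\sigma)_i})$. Then $\sigma\ne0$ if and only if $\rho>1$. The largest component has $n\sum_i\sigma_i+o(n)$ vertices, and all others have $o(n)$.*
3. *If moreover $\rho\ne1$, then whp all components other than the giant have $O(\log n)$ vertices.*

Errors of order $n$ in the first two statements have exponentially small probability. For the first this follows from bounded differences, and for the second it is proved in the 2010 paper.

## 3 Random Diagrams in a C-DAG: Definition and Properties

**Problem Statement.** Let $G_n$ be a sparse random diagram that respects $H$ and has $n$ variables per cluster. When does $G_n$ identify the effect, and how many clusters does a refinement need in order to do the same?

The *cone* of a variable is the DAG induced on its descendants, rooted at that variable and labelled by clusters.

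**Definition 1 (Tame sequence, random confounding).** For each $n$, take a DAG on $k$ clusters of $n$ variables whose edges between clusters follow $H$. The sequence is *tame* if $\sum_v|An(v)|^2=O(n)$ and the frequency of every finite cone converges.

Let $b$ be symmetric and nonnegative, with $b_{ij}>0$ for $i\neq j$ exactly when $i\leftrightarrow j$ in $H$. The diagram $G_n$ adds each bidirected edge between $C_i$ and $C_j$ independently with probability $b_{ij}/n$, including when $i=j$.

**Definition 2 (Block model).** In the *block model* $(a,b)$, the directed edges are independent too. An edge from $C_i$ to $C_j$ has probability $a_{ij}/n$, where $a_{ij}>0$ for $i\ne j$ exactly when $i\to j$. Edges inside $C_i$ follow a fixed order and have probability $a_{ii}/n\ge0$.

**Remark 1.** Since $\sum_v|De(v)|=\sum_v|An(v)|$, the limiting cone frequencies form a probability law. In the block model, the number of ancestors of a variable has bounded moments, and cones converge to finite Poisson trees. The tameness conditions therefore hold in probability. Our constants depend only on $b$, the limit law and the moment bound, so whp statements transfer to the block model by conditioning on the directed edges.

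**Remark 2.** In the worst case no bounded refinement suffices. Take the edges $x_i\to y_i$, $y_i\to y_{i+1}$ and $x_i\leftrightarrow y_{i+1}$. The effect is identifiable. A refinement must cut $Y$ into intervals, and an interval with two variables creates a bow. So $n$ clusters are needed.

We now describe the system that locates the threshold. Let $\delta_i=\lim|D\cap C_i|/n$. A *base* is a district $R$ of the subgraph of $H$ induced on $\{i:\delta_i>0\}$. Let $\rho_R$ be the spectral radius of
$$M_R=(b_{ij}\delta_j)_{i,j\in R}.$$

Suppose $\rho_R>1$. By Fact 2, the variables of $D$ in the clusters of $R$ contain a giant district $S$. Its densities are the largest solution of $\sigma_i=\delta_i(1-e^{-(b\sigma)_i})$ on $R$, with $\sigma=0$ elsewhere.

The remaining variables of $C_i$ have *type* $(i,0)$ if they lie outside $D$, and type $(i,1)$ if they lie in $D\setminus S$. The type densities are $\pi_{i0}=1-\delta_i$ and $\pi_{i1}=\delta_i-\sigma_i$. Only those of positive density count as types.

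Keep each variable of type $\tau$ independently with probability $p_\tau$. Two monotone functions describe what can then reach $S$.

* $g_\tau(p)$ is the probability that a variable of type $\tau$ has a directed path to $S$ whose interior vertices are kept. It is computed in the limiting cone, placing each vertex of $D\cap C_i$ in $S$ independently with probability $\sigma_i/\delta_i$.
* $h_\tau(p)$ is the corresponding probability for bidirected paths. It is the least nonnegative solution of

$$h_{i0}=1-e^{-(b\sigma)_i-(bz)_i},\qquad h_{i1}=1-e^{-(bz)_i},\qquad z_j=\sum_{e\in\{0,1\}}\pi_{je}\,p_{je}\,h_{je}. \tag{2}$$

**Definition 3 (Profile).** A *profile* consists of a base with $\rho_R>1$, a nonempty set $T$ of types, and vectors $p,q\in(0,1]^T$, extended by zero, such that
$$q\le g(p)\quad\text{and}\quad p\le h(q)\qquad\text{on }T.$$

A profile is a hedge described by densities. It has at most $4k$ unknowns, whatever the value of $n$.

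## 4 The Identification Threshold

**Theorem 1 (Dichotomy for random confounding).** *Fix a tame sequence and a matrix $b$.*

*(a) Suppose $b$ has no profile. For every $\varepsilon>0$ there is a constant $\kappa$ such that whp the following holds: after removing at most $\varepsilon n$ bidirected edges from $G_n$, some refinement with at most $\kappa$ clusters identifies the effect.*

*(b) Suppose $sb$ has a profile for some $s<1$. Then there is $\varepsilon>0$ such that $\Pr(\operatorname{def}(G_n)\le\varepsilon n)\le e^{-\varepsilon n}$ for all large $n$.*

Along a ray $tb$, put $t^*=\inf\{t: tb\text{ has a profile}\}$. Conclusion (a) holds for every $t<t^*$, and conclusion (b) for every $t>t^*$.

In the block model, profiles also govern exact identifiability.

**Theorem 2 (Sharp threshold).** *Consider the block models $(ca,cb)$, and let $c^*\in(0,\infty]$ be the infimum of the values of $c$ that have a profile.*

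*(a) If $c<c^*$, then $\operatorname{def}(G_n)=O_P(1)$ and $\liminf_n\Pr(G_n\text{ identifies the effect})>0$.*

*(b) If $c>c^*$, then whp $\operatorname{def}(G_n)\ge\varepsilon n$ for some constant $\varepsilon>0$.*

## 5 C-DAGs above the Threshold

The threshold depends on the C-DAG and the query, but one density is sufficient for all of them.

**Theorem 3 (Typical-case completeness of ID).** *Let the following edges be present independently, each with probability at least $2/n$: all edges between clusters that $H$ permits, and all bidirected edges inside clusters. Directed edges inside clusters may be arbitrary, subject to acyclicity.*

*Then whp, for all disjoint unions of clusters $X$ and $Y$, the effect is identifiable in $G_n$ if and only if it is identifiable in $H$. When it is not, the deficit is $\Omega(n)$.*

In this regime, learning the entire diagram would identify no additional cluster effect. The constant cannot be lowered below $1$, as Theorem 4 applied to the bow graph shows.

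## 6 C-DAGs below the Threshold

In the block model, the bases are exactly the districts that ID examines in $H$. Call a base *hedged* if $\langle R\rangle\ne R$ in $H$. For $\rho_R<1$, define
$$\lambda_R=\sum_{x:\,C_x\subseteq X}\ \sum_{i,j\in R}a_{xi}\,\delta_i\,\big[(I-M_R)^{-1}\big]_{ij}\,b_{jx}.$$

**Theorem 4 (Limiting probability).** *In a block model with $\rho_R<1$ for every hedged base,*
$$\Pr(G_n\text{ identifies the effect})\longrightarrow\exp\Big(-\sum_{R\text{ hedged}}\lambda_R\Big).$$

**Theorem 5 (Boundedly many clusters suffice).** *Under the same assumption, for every $\varepsilon>0$ there is $\kappa$ such that*
$$\limsup_n\Pr\big(G_n\text{ identifies the effect, but no refinement with at most }\kappa\text{ clusters does}\big)\le\varepsilon .$$

Suppose a treatment cluster $x$ has both a child and a spouse in $R$. Then the single type $(x,0)$ gives a profile as soon as $\rho_R>1$. If this happens for the first hedged base to become critical, Theorems 4 and 5 cover the whole range $c<c^*$.

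### Examples of thresholds in C-DAGs

**Confounded covariates.** The simulation of Anand et al. uses the C-DAG with edges $Z\to X\to Y$, $Z\to Y$, $Z\leftrightarrow X$ and $Z\leftrightarrow Y$. Let all three clusters be large and all intensities, including internal ones, equal $c$.

Scanning $Z$ backwards gives $\delta_Z=y(1)$, where $y'=1-e^{-c-cy}$ and $y(0)=0$. The only base is $\{Z,Y\}$, and
$$\rho=c(1+\delta_Z)=\log(e^{2c}-e^c+1).$$
Hence
$$c^*=\log\frac{1+\sqrt{4e-3}}2\approx0.643 .$$
The probability of identification tends to $\exp\!\big(-c^2(\rho-c)/(1-\rho)\big)$ below $c^*$, and to zero above it.

**A deeper hedge.** Take $W\to X\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$. Give these edges intensity $c$, put $b_{YY}=c$, and allow no other internal edges. ID fails on the C-DAG, yet for $c<1$ the diagram whp identifies the effect, since $\lambda_{\{Y\}}=0$.

For $c>1$ there is a giant district, with $\sigma=1-e^{-c\sigma}$. If $c\sigma>1$, then $q_X=p_W=\sigma$ together with a small $p_X=q_W$ is a profile.

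Conversely, a profile must use both types, and monotone iteration then gives a positive fixed point. With $u=cp_Xq_X$, $v=cp_Wq_W$ and $\phi=1-e^{-u}$, it satisfies
$$u=c\sigma(1-e^{-v}),\qquad v=c\sigma\phi+c(1-\sigma)\phi^2 .$$
The dual branching process is subcritical, so $c(1-\sigma)<1$. If $c\sigma\le1$, then $v\le\phi+\phi^2<u+u^2/2<-\log(1-u)$, contradicting the first equation. Therefore $c^*=e/(e-1)\approx1.582$, well past the birth of the giant district.

## 7 Conclusions

For the random diagrams studied here, C-DAGs of bounded size retain nearly all the identifying power of a full diagram. Above the threshold, the full diagram fails too. Below it, a bounded refinement succeeds after a small fraction of the confounding edges is removed. In the subcritical block model, it succeeds without removals whenever the diagram does, outside an event of arbitrarily small probability.

The refinements depend on the diagram, and our bounds on their size are very large. We do not treat the threshold value itself, or systems in which typical variables have unboundedly many ancestors. Between the birth of a giant district and $c^*$, we prove that the probability of identification stays positive but do not determine its limit.

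## References

Akbari, S.; Etesami, J.; Kiyavash, N. 2022. Minimum cost intervention design for causal effect identification. *ICML*.

Akbari, S.; Jamshidi, F.; Mokhtarian, E.; Vowels, M.; Etesami, J.; Kiyavash, N. 2023. Causal effect identification in uncertain causal networks. *NeurIPS*.

Anand, T. V.; Ribeiro, A. H.; Tian, J.; Bareinboim, E. 2023. Causal effect identification in cluster DAGs. *AAAI*. arXiv:2202.12263.

Bollobás, B.; Janson, S.; Riordan, O. 2007. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31.

Bollobás, B.; Janson, S.; Riordan, O. 2010. The cut metric, random graphs, and branching processes. *Journal of Statistical Physics* 140.

Buldyrev, S. V.; Parshani, R.; Paul, G.; Stanley, H. E.; Havlin, S. 2010. Catastrophic cascade of failures in interdependent networks. *Nature* 464.

Ferreira, S.; Assaad, C. K. 2025. Identifying macro causal effects in a C-DMG over ADMGs. arXiv:2504.01551.

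Huang, Y.; Valtorta, M. 2006. Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*.

Nešetřil, J.; Ossona de Mendez, P. 2008. Grad and classes with bounded expansion III. *European Journal of Combinatorics* 29.

Nykänen, J.; Tabell, O.; Tikka, S.; Karvanen, J. 2026. Invariance of clustering operations in causal effect identification. arXiv:2610.03101.

Riordan, O. 2008. The k-core and branching processes. *Combinatorics, Probability and Computing* 17.

Shpitser, I.; Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Tabell, O.; Nykänen, J.; Tikka, S.; Karvanen, J. 2026. Efficient and practical clustering of variables in causal graphs. arXiv:2611.17971.

Tian, J.; Pearl, J. 2002. A general identification condition for causal effects. *AAAI*.

Tikka, S.; Helske, J.; Karvanen, J. 2023. Clustering and structural robustness in causal diagrams. *JMLR* 24.

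Tramontano, D.; Kivva, Y.; Salehkaleybar, S.; Drton, M.; Kiyavash, N. 2024. Causal effect identification in LiNGAM models with latent confounders. arXiv:2406.02049.

Yvernes, C.; Devijver, E.; Ribeiro, A. H.; Clausel, M.; Gaussier, E. 2025. Relaxing partition admissibility in Cluster-DAGs. arXiv:2511.01396.

## A Appendix: Proofs

Section A.1 gives a way to certify refinements, and Section A.2 tracks ID on a random diagram. The remaining sections prove the theorems.

### A.1 Certificates for refinements

A *peeling* of $K\subseteq D$ is a chain $V=A_0\supseteq\dots\supseteq A_m=K$ in which each step has one of two properties: no directed edge goes from $A_j\setminus A_{j+1}$ into $A_{j+1}$, or no bidirected edge joins these two sets. A step keeps its property when both of its sets are intersected with a third set.

**Lemma 1 (Preservation of peelings).** *Take a refinement in which $D$ is a union of clusters. The set $D$ of the refined C-DAG consists of these clusters. If all sets of a peeling of $K$ are unions of clusters too, then every district of that set lying in $K$ is its own hull.*

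*Proof.* Directed paths pass to the C-DAG. Conversely, a cluster outside $X$ with an edge into $D$ contains a variable of $D$, so it lies in $D$. This proves the first claim.

A hull of a subset of $K$ that lies in $A_j$ also lies in $A_{j+1}$, since otherwise one of the required paths would use an excluded edge. Thus the hull lies in $K\subseteq D$. Being bidirected-connected, it equals the district. ∎

### A.2 Tracking the ID algorithm

Fix a base with $\rho_R>1$, its giant district $S$, and a nonempty set $T$ of types. Let $V_T$ be the variables with these types, and let $N_\tau$ count those of type $\tau$. We compute the hull of $S$ inside $S\cup V_T$.

Write $A\approx B$ if, for every fixed $\eta>0$, the event $|A-B|>\eta n$ has exponentially small probability.

Given $S$, the law of the bidirected edges is invariant under type-preserving permutations. We may therefore put the directed edges on a *left* copy of the variables and the bidirected edges on a *right* copy, and then identify the copies by a uniform type-preserving matching. We reveal this matching gradually.

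Order each type on each side uniformly at random. Pointers $l_\tau$ and $r_\tau$ start at $N_\tau$. We call a copy

* *kept* if its position is at most its pointer;
* *alive* if it is kept and has a path to $S$ through kept copies on its own side;
* *free* if its partner has not been revealed.

Let $u_\tau$ be the number of free copies of type $\tau$ on either side.

In an odd round, process each free left copy that is not alive. To do so, lower the right pointer of its type until the pointer passes a free copy, and declare that copy the partner. Even rounds exchange the two sides. Each partner is uniform among the free copies, so this exposes a uniform matching.

Alive copies are always free, and free copies are always kept. Hence a copy is alive exactly when it is free and has a path to $S$ through free copies. After each round, the free copies therefore represent the variables that ID has not yet discarded. When all free copies are alive, they form the hull together with $S$.

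**Lemma 2 (Density evolution).**

*(i) Throughout the process, $u_\tau\approx l_\tau r_\tau/N_\tau$.*

*(ii) The function $g$ is continuous on $[0,1]^T$, and $h$ is continuous on $(0,1]^T$. Uniformly over pointers bounded below by a fixed positive multiple of $n$, the numbers of alive left and right copies of type $\tau$ are $\approx l_\tau g_\tau(l/N)$ and $\approx r_\tau h_\tau(r/N)$.*

*Proof.* (i) When $r_\tau$ falls by one, the copy passed is uniform among the $r_\tau$ kept copies. So $u_\tau$ falls by one with conditional probability $u_\tau/r_\tau$. The same holds on the left. Thus $N_\tau u_\tau/(l_\tau r_\tau)$ is a martingale starting at $1$.

Stop it when either pointer reaches $\eta n$. It has at most $2n$ increments, each of size $O(\eta^{-2}/n)$, so Azuma's inequality applies. After the stopping time, both sides of (i) lie in $[0,\eta n]$.

(ii) The counts are monotone in the pointers. Given continuity, it suffices to treat a finite grid of values of $l/N$ and $r/N$.

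On the left, $g$ is a mixture of polynomials with values in $[0,1]$, so it is continuous. Given their sizes, the sets $S\cap C_i$ are independent uniform subsets of the sets $D\cap C_i$. By tameness, all but $O(n/L)$ variables have at most $L$ descendants, each with at most $L$ ancestors. The count over these variables has the required mean up to $O(n/L)+o(n)$. It changes by $O(L)$ when two variables exchange their marks. Bounded differences for random permutations now gives the claim, on letting $L$ grow.

On the right, Fact 2 shows that membership in $S$ agrees with the local event of lying in a district of size above $L$ over $R$, apart from a fraction of variables that vanishes as $L$ grows. The neighbourhoods labelled by types therefore converge to a branching process. In it, a vertex of cluster $i$ outside $S$ has Poisson$(b_{ij}\pi_{je})$ offspring of type $(j,e)$. If it lies outside $D$, it also has Poisson$((b\sigma)_i)$ spouses in $S$. The probability of reaching $S$ is the least solution of (2).

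It remains to exclude long paths. Call a type *linked* if a sequence of $b$-adjacent types in $T$ joins it to some $(i,0)\in T$ with $(b\sigma)_i>0$. Only linked types can occur inside a path to $S$. A kept vertex of linked type reaches $S$ within $2k$ generations with probability bounded below. Hence the probability that such vertices persist for $m$ generations without reaching $S$ tends to zero, uniformly on compact subsets of $(0,1]^T$. So reaching $S$ is uniformly approximated by local events. This gives both continuity and the count. ∎

Define vectors supported on $T$ by
$$p^0=\mathbf 1,\qquad q^j=g(p^j),\qquad p^{j+1}=h(q^j). \tag{3}$$
Both sequences decrease. At the end of a round, $u_\tau$ equals the alive count on the side just processed. By Lemma 2 and induction, as long as all earlier iterates are positive,
$$r_\tau\approx q^j_\tau N_\tau\ \text{ after round }2j+1,\qquad l_\tau\approx p^{j+1}_\tau N_\tau\ \text{ after round }2j+2. \tag{4}$$

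If there is no profile, some coordinate in (3) tends to zero. Otherwise continuity would make the limit a profile.

### A.3 Proof of Theorem 1

**Part (b).** Choose $s<s'<1$. Define $S$, the types and the profile $(T,p,q)$ at intensity $sb$. Add independent bidirected edges at intensity $(s'-s)b$. The process of Section A.2 still applies, and only the right alive count changes.

Positivity of $h$ depends only on the support of its argument, so $h(q/2)>0$ on $T$. While $r/N\ge q/2$, each type in $T$ is therefore $b$-adjacent to a cluster with $\Omega(n)$ copies that are alive or in $S$. The new edges connect each remaining kept copy to this set, independently, with probability at least a constant $\beta>0$. The alive fraction thus rises to at least $h+\beta(1-h)$, up to arbitrarily small errors. This holds uniformly by the grid argument.

We have $p\le h(q)<1$. By continuity, we can choose $q'$ slightly below $q$ in every coordinate, and $\gamma>0$, so that the following hold outside an exponentially small event:

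* if $r/N\ge q'$, at least $(p_\tau+\gamma)r_\tau$ right copies of type $\tau$ are alive;
* if $l/N\ge p$, at least $(q'_\tau+\gamma)l_\tau$ left copies of type $\tau$ are alive.

Suppose both pointer bounds currently hold. The pointer $l_\tau$ moves only if some free right copy of type $\tau$ is not alive. In that case $u_\tau>(p_\tau+\gamma)r_\tau$, and Lemma 2(i) gives $l_\tau/N_\tau>p_\tau+\gamma/2$. The argument for $r_\tau$ is symmetric. Neither bound is ever crossed, so the hull contains variables of every type in $T$.

By (2), the set $T$ contains a type $(i,0)$, since otherwise $h(q)=0$ on $T$. The hull therefore leaves $D$ and meets $X$. By (1) and monotonicity, the effect is identifiable at intensity $s'b$ with probability at most $e^{-\zeta n}$, for some $\zeta>0$.

Now keep each bidirected edge of $G_n$ with probability $s'$. If $\operatorname{def}(G_n)\le\varepsilon n$, the result identifies the effect with conditional probability at least $(1-s')^{\varepsilon n}$. Hence
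$$\Pr(\operatorname{def}(G_n)\le\varepsilon n)\le e^{-\zeta n}(1-s')^{-\varepsilon n},$$
which proves (b) for small $\varepsilon$.

**Part (a).** Fix a large $L$ and a small $\eta$. We build a set $U$ and remove all bidirected edges that meet it. First put into $U$ the variables with more than $L$ descendants, and all sets $C_i\cap D$ or $C_i\setminus D$ of density zero.

*Giant districts.* Let $S$ be a giant district, and start with the set $T$ of all its types. Since there is no profile, some coordinate in (3) falls below $\eta$ after a fixed number of steps. By (4), whp at most $2\eta n$ variables of that type survive the corresponding rounds. Put them in $U$, drop the type from $T$, and start again. There are at most $2k$ stages.

Begin with $V\supseteq V\setminus U$, and intersect successively with the surviving sets of all these rounds. This is a peeling of $S\setminus U$ of bounded length.

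We have $|U|=O(n/L+\eta n)$. The squared bidirected degrees sum to $O(n)$ whp. By Cauchy–Schwarz, suitable $L$ and $\eta$ make the number of removed edges at most $\varepsilon n/2$.

*Other districts.* Whp every other district over a base has size $o(n)$. Pack these districts into $M$ groups of at most $2kn/M$ variables, looking only at edges inside $D$.

Remove an edge $v\leftrightarrow w$ if $w\notin D$, $|De(w)|\le L$, and the group of $v$ contains a descendant of $w$. At most $2k^2Ln^2/M$ pairs qualify, and their edges are independent of the grouping. For large $M$, whp at most $\varepsilon n/2$ edges are removed.

Each group $K$ now has the peeling
$$V\supseteq V\setminus U\supseteq An(K)\setminus U\supseteq K\setminus U.$$
Also, $V\supseteq U\cap D$ is a peeling. The sets that we have peeled partition $D$, and no remaining bidirected edge joins two of them.

*The refinement.* Subdivide the original clusters by membership in $D$, by membership in each set of these peelings, and by the value of $\min(|De(v)|,L+1)$. The number of parts is bounded.

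The quantity $|De(v)|$ strictly decreases along directed edges, so a cycle could involve only parts with $|De(v)|>L$. These parts lie in $U$ and are divided only by cluster and by $D$. They form no cycle, because $H$ is acyclic and no edge inside a cluster enters $D$ from outside it. The partition is thus admissible, and Lemma 1 and Fact 1 finish the proof. ∎

### A.4 Proof of Theorem 3

Identifiability in $H$ implies identifiability in $G_n$. There are finitely many queries, so fix one that fails in $H$. By monotonicity, we may take the block model with $a_{ii}=0$ and all other permitted intensities equal to $2$.

Let $R$ be a hedged base, with hull $F$ in $H$. For clusters outside $X\cup Y$ we have $\delta_i=1-e^{-(a\delta)_i}$. Since $1-e^{-1.59}>0.795$, induction backwards from $Y$ shows that every positive $\delta_i$ is at least $0.795$. Since $0.795(1-e^{-1})>1/2$ and $b_{ii}=2$, we get $\sigma_i\ge1/2$ on $R$.

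Put $p=0.85$ on the types in the clusters of $F\setminus R$, and put $q=g(p)$ there. Discard types with $q_\tau=0$, which does not change $g$. Let $y_i=\sum_e\pi_{ie}q_{ie}$, with $y_i=0$ outside $F\setminus R$. On $F\setminus R$,
$$y_i=1-\exp\Big(-\sum_j a_{ij}(\sigma_j+0.85\,y_j)\Big).$$
Every such cluster has a child in $F$. Since $0.85(1-e^{-1})>1/2$, backward induction gives $y_i\ge1-e^{-1}>0.63$.

If such a cluster has type $(i,1)$, it lies in a different base, so $(b\sigma)_i=0$. Hence $h(q)$ has a single value $h_i$ on the cluster, and $z_i=y_ih_i$ in (2).

Induct on the bidirected distance from $R$ inside $F$. Cluster $i$ has a spouse $j$ with $\sigma_j+z_j\ge1/2$, so
$$z_i\ge0.63\,(1-e^{-1-2z_i}).$$
The right side is concave in $z_i$ and exceeds $z_i$ at both $0$ and $1/2$. Therefore $z_i>1/2$, and $h_i\ge1-e^{-2}>0.85$.

This is a profile. The numerical inequalities are strict, so the argument also works for $sb$ with $s$ slightly below $1$. Apply Theorem 1(b). ∎

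### A.5 Small districts and the proof of Theorem 4

We now work in the block model. A district of $G_n[D]$ is *small* if it is not a giant. An edge $x\leftrightarrow v$, with $x\in X$ and $v\in D$, is *offending* if $x$ has a child in the district of $v$. Any offending edge makes the effect non-identifiable.

**Lemma 3 (Small districts).**

*(i) Over a base with $\rho_R\ne1$, whp the hull of each small district adds at most one variable. Such a variable is attached by an offending edge.*

*(ii) Over any set of bases with $\rho_R<1$, the number of offending edges converges in law to a Poisson variable with mean $\sum_R\lambda_R$.*

*Proof.* (i) Condition on the directed edges and on the bidirected edges inside $D$. Small districts have $O(\log n)$ variables.

If $\langle S\rangle$ adds two variables, some edge joins $S$ to a variable $w\in An(S)\setminus D$, and another joins $S\cup\{w\}$ to a further ancestor of $S$. Neither edge lies inside $D$. The total conditional probability is
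$$O\Big(n^{-2}\sum_S|S|^2|An(S)|^2\Big)=O\Big(\frac{\log^3n}{n^2}\sum_v|An(v)|^2\Big)=o(1).$$
A single added variable has a child and a spouse in $S$ and lies outside $D$, so it belongs to $X$.

(ii) The edges between $X$ and $D$ are independent of $D$ and its districts. Subcritical district sizes have exponential tails, so local convergence gives
$$\frac1n\sum_S|S\cap C_i|\,|S\cap C_j|\longrightarrow\delta_i\big[(I-M_R)^{-1}\big]_{ij}$$
in probability.

Expose the directed edges from $X$ into $D$. A variable of $C_x$ has a child in $S$ with probability $(1+o(1))\sum_i a_{xi}|S\cap C_i|/n$. The conditional mean number of offending edges is now a sum of independent terms of size $O(\log n/n)$, whose expectation tends to $\sum_R\lambda_R$. It therefore converges to that value in probability. The offending edges are conditionally independent, each with probability $O(1/n)$, which gives the Poisson limit. ∎

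*Proof of Theorem 4.* Over a base that is not hedged, the hull of any district projects into $\langle R\rangle=R$ and so misses $X$. Over hedged bases, Lemma 3(i) shows that whp the effect is identifiable exactly when there is no offending edge. Apply Lemma 3(ii). ∎

### A.6 Proof of Theorem 2

For (b), choose $c'<c$ with a profile. Apply Theorem 1(b) to $(c'a,cb)$ and then add directed edges.

For (a), it suffices to prove $\operatorname{def}(G_n)=O_P(1)$ for every $c<c^*$. Thinning from a slightly larger value of $c$ then deletes a repairing set with probability bounded below.

Choose $c<c'<c^*$ with every $\rho_R\ne1$ at $c'$. Generate $G'$ at $c'$, and obtain $G_n$ by retaining each edge with probability $\theta=c/c'$. The set $D$, its districts and the types all refer to $G'$. By (1), it is enough to remove $O_P(1)$ bidirected edges from $G_n$ so that each of these districts is its own hull.

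For small districts, remove the offending edges and use Lemma 3. Supercritical bases have no offending edges, since otherwise there would be a profile.

Let $S$ be a giant district and $T$ a nonempty set of types. We show that $O_P(1)$ removals eliminate some type entirely from the hull computed inside $S\cup V_T$. Applying this at most $2k$ times completes the proof.

*Step 1: vanishing types.* In the block model, any sequence of types that can occur along a path does so with positive limiting density. So if an iterate in (3) has a zero coordinate, the first such type has no path of the required kind, and we are done.

Otherwise, let $(p^\infty,q^\infty)$ be the limit of (3). Call a type *left-vanishing* if $q^\infty_\tau=0$, and *right-vanishing* if $q^\infty_\tau>0$ but $p^\infty_\tau=0$. At least one type vanishes.

For a left-vanishing type, $g_\tau(p^\infty)=0$. All of its possible children in $S\cup V_T$ therefore have vanishing types. By (2), the same holds for the possible spouses of a right-vanishing type.

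Consider the hull in any subgraph of $G_n$. Let each left-vanishing variable in it point to a child in the hull. Let each right-vanishing variable point to a spouse in the hull that is closer to $S$ in bidirected distance. If the hull contains a vanishing variable, following these choices leads to a simple cycle. This cycle uses both kinds of variables.

The cycle splits into *runs*. A left run is a directed path of left-vanishing copies followed by one right-vanishing copy. A right run is a bidirected path with these roles exchanged. We require each run to be an initial segment of a path to $S$ through kept copies on its side. The runs of our cycle satisfy this at every stage of the process for $G'$.

*Step 2: counting runs.* Choose $\gamma>0$ with $\theta(1+2\gamma)<1$. Stop the process for $G'$ after round $2j+1$, where $j$ is large and fixed. Give each run the weight $\theta^{\text{length}}$.

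Consider a connected vertex of left-vanishing type in the limiting cone. Its alive children form a Poisson process whose mean $\mu$ tends to zero with $j$, conditioned on being nonempty and on the vertex's membership in $D$. Their conditional expected number is $1+O(\mu)$, uniformly in the vertex's position within its cluster. Indeed, conditioning on non-membership at most restricts the Poisson process, while membership is an increasing event whose probability is bounded below.

For a right-vanishing type, the corresponding mean in the bidirected branching process is $\mu/(1-e^{-\mu})$, where again $\mu\to0$. Take $j$ so large that both means are at most $1+\gamma$. Induction on the maximal length shows that the expected total weight of runs from an alive vertex is at most $\theta(1+\gamma)$.

For runs of bounded length, these expectations transfer to empirical counts by local convergence, as in Lemma 2. Long left runs contribute negligibly, because the expected number of directed paths of length $m$ is at most $nC^m/m!$.

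For long right runs, the positive vector $h(q^j)$ shows that the mean matrix of kept right-vanishing types has spectral radius at most $1+\gamma$. Given $S$, the bidirected edges outside $S$ are dominated by independent edges, since the condition that $S$ is the largest district is decreasing in them. The expected weight of right runs of length $m$ is therefore $O\big(n(\theta(1+2\gamma))^m\big)$.

Let $\Gamma_{\tau\tau'}$ be the total weight of runs from type $\tau$ to type $\tau'$, divided by $u_\tau$. Alive copies are free, so whp all row sums of $\Gamma$ are at most a constant $\theta'<1$.

*Step 3: counting cycles.* The unrevealed matching is uniform, and each $u_\tau$ is of order $n$. For $m\le\log^2n$, any $m$ specified disjoint pairs are matched with probability $(1+o(1))\prod u_\tau^{-1}$. The runs of a simple cycle are edge-disjoint, so they survive thinning independently.

The expected number of surviving simple cycles with $m$ runs is thus at most $(1+o(1))\operatorname{tr}\Gamma^m$, and these bounds have bounded sum. A longer cycle contains a chain of $\lfloor\log^2n\rfloor$ runs. The expected number of such chains is $O(n\,\theta'^{\log^2n})=o(1)$.

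There are therefore $O_P(1)$ surviving cycles. Remove one bidirected edge from each. By Step 1, no variable of vanishing type remains in the hull. ∎

### A.7 Proof of Theorem 5

Let $D^*$ be the part of $D$ over hedged bases. A *boundary edge* is a bidirected edge between $D^*$ and $V\setminus D$.

Cut each cluster, in its internal order, into $M$ nearly equal *slabs*. Split each slab into two *cells* according to membership in $D$. The cells form an admissible partition. A directed edge inside a cell is *short*.

A *route* follows directed edges forwards and may also follow short edges backwards. Write $\widehat{An}(K)$ for the set of variables with a route to $K$. A *bundle* is a component of $D^*$ under bidirected edges and short edges.

*Step 1: sparse subgraphs.* Give every boundary edge, and every directed edge between different slabs, an independent uniform label in $\{1,\dots,M\}$. Let $\ell$ choose one label for boundary edges and one label for each slab. The undirected multigraph $J_\ell$ consists of

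* all bidirected edges inside $D^*$;
* all directed edges inside slabs;
* the boundary edges with the chosen label;
* the directed edges leaving each slab that have the label chosen for that slab.

There are boundedly many choices of $\ell$. A route leaves each slab at most once, so any boundary edge and any route lie together in some $J_\ell$.

The directed edges of $J_\ell$ are independent and give expected degrees $O(1/M)$. For large $M$, whp they form $O(n/M)$ nontrivial paths, ignoring orientation, of total length $O(n)$.

Condition on the directed edges and their labels, and classify the variables by cluster and by membership in $D$. Let $n\Pi$ count these paths between classes, including trivial paths. Let $Q/n$ hold the probabilities of the bidirected edges of $J_\ell$. The expected number of cycles with $m\ge1$ bidirected edges is at most $\operatorname{tr}(\Pi Q)^m$.

Up to an error $O(1/M)+o(1)$, the matrix $\Pi Q$ equals a fixed matrix with spectral radius $\max_{R\text{ hedged}}\rho_R<1$. Fix $M$ large enough. Then the number and the total length of these cycles are $O_P(1)$. The same path count bounds the mean component size of $J_\ell$.

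*Step 2: exceptional variables.* Call a bundle *exceptional* if it meets a boundary edge that lies on a cycle of some $J_\ell$. Let $A$ be the set of variables with a route to an exceptional bundle. We claim that $|A|=O_P(1)$.

In the local limit, bundles are almost surely finite, by Step 1. So are the sets $\widehat{An}(v)$, because routes change slab boundedly often and the graph inside each slab is subcritical.

For fixed $m$, the expected number of cycles of $G_n$ of length at most $m$ is bounded. The neighbourhood of such a cycle converges to the cycle with independent limiting trees attached. Adding the finitely many cycle edges to those trees changes $D$ at only finitely many vertices, since ancestor sets are finite. Bundles and the sets $\widehat{An}(v)$ therefore remain finite. Together with Step 1, this proves the claim.

*Step 3: colouring.* In $J_\ell$, contract every edge except the boundary edges that are bridges. The result is a forest. Properly two-colour it and pull the colouring back to the variables. The vector of all these colours is constant on each bundle.

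For each colour vector, let $K$ be the union of the nonexceptional bundles that have it. Then
$$V\supseteq\widehat{An}(K)\supseteq K$$
is a peeling. Otherwise there would be a boundary edge $v\leftrightarrow w$ with $v\in K$, and a route from $w$ to some $v'\in K$. Choose a $J_\ell$ containing both. The edge is a bridge, because the bundle of $v$ is not exceptional. The colour changes across that edge and stays constant along the route. So $v$ and $v'$ have different colours, a contradiction.

*Step 4: the refinement.* Make each variable of $A$ a cluster. Divide the other variables by cell and by membership in all the sets $K$ and $\widehat{An}(K)$. This gives $O_P(1)$ clusters. The partition is admissible, because $A$ is ancestral and no short edge outside $A$ joins different parts.

Assume that $G_n$ identifies the effect, and consider a district of the set $D$ of the refined C-DAG.

* If it lies over a base that is not hedged, its hull projects into that base and misses $X$.
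* If it lies in some $K$, it is its own hull by Lemma 1.
* Otherwise it is a district of $G_n[D]$ inside an exceptional bundle. Its hull lies in the ancestral set $A$, where the refined C-DAG coincides with $G_n$, so it is again its own hull.

By Fact 1, the refinement identifies the effect. ∎
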